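# The Exact Worst-Case Rate of Constrained Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Gradient Descent (CGD) minimizes a function $f$ by taking gradient steps on $f+\lambda\|\nabla f\|^2$. For convex, $L$-smooth functions that satisfy the Polyak–Łojasiewicz (PL) inequality with constant $\mu$, Saxena, Bodas and Yardi proved that one particular step-size contracts the optimality gap by the factor $1-\mu/(L(1+2\lambda L)^2)$. Under the same hypotheses, we determine the exact worst-case rate for every $\lambda\ge0$, every stable constant step-size and every number of iterations. The rate is given by a scalar equation, and it is approached by functions on the plane built from arcs of cycloids. We also find the optimal step-size, whose rate is $1-(4+o(1))\mu/(L(1+2\lambda L))$, and we show that exact line search has the same worst case. For $\lambda=0$, these results give the exact rate of gradient descent on smooth convex PL functions for all step-sizes in $(0,2/L)$.

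**Keywords:** Numerical Optimization · Gradient Regularization · Worst-Case Analysis.

## 1 Introduction

A penalty on the gradient norm is a common way to steer a descent method towards flat regions of a loss landscape [2,6]. Saxena, Bodas and Yardi [10] studied this penalty as a line-search method, which they call CGD. Write
$$c=1+2\lambda L,\qquad \kappa=L/\mu .$$
Their main theorem shows that CGD decreases a convex, $L$-smooth function whenever $\alpha<2/(c^2L)$. Under the PL inequality, it gives the linear rate $1-1/(c^2\kappa)$ at $\alpha=1/(c^2L)$.

To see how much this leaves open, take their introductory example $f(x)=x_1^2+2x_2^2$ with $\lambda=0.4$, so that $\mu=2$ and $L=4$. Their theorem admits step-sizes up to about $0.028$ and guarantees a factor of about $0.972$. The true stability limit is about $0.119$. We show that the best step-size for the whole class with these constants is about $0.106$, and that its worst-case factor is about $0.633$.

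The closest earlier results concern gradient descent (GD). On strongly convex functions its exact rate is $\max\{1-\alpha\mu,\alpha L-1\}^2$ [12], and the worst case of exact line search is also known [5]. Uschmajew and Vandereycken [13] transfer such rates to variable metric methods by a change of coordinates. Under the PL inequality, the classical bound [7,9] was improved by Abbaszadehpeivasti, de Klerk and Zamani [1], whose analysis includes the convex case. Cortild and Ketels [4] recently obtained the exact rate of GD, without convexity, for $\alpha L\in(0,1]\cup[2-1/\kappa,2)$. They leave the intermediate step-sizes open.

Applying the change of coordinates of [13] to [4] and to [1] gives CGD rates whose best values, to first order, are $1-\frac{9}{4c\kappa}$ and $1-\frac{3}{c\kappa}$. Neither is sharp for convex functions. Our contributions are as follows.

- We determine the exact worst-case rate of CGD on the full stable range $0<\alpha<2/(cL)$ (Theorem 1).
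- We find the optimal constant step-size and its rate, which is $1-\frac4{c\kappa}$ to first order. We prove that exact line search has the same worst-case rate (Theorem 2).
- For $\lambda=0$, we settle the convex case of the range left open in [4]. We also identify exactly when GD is slower on convex PL functions than on strongly convex ones (Corollary 1 and Remark 1).

Section 2 fixes notation. Section 3 proves the rate and constructs the worst-case functions. Section 4 optimizes the step-size.

## 2 Notation and Preliminaries

Norms and inner products are Euclidean, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $f^*=\inf f$, and $f_k$, $\nabla f_k$, $H_k$ for the value, gradient and Hessian of $f$ at $x_k$.

### 2.1 The CGD Iteration

For a twice differentiable $f:\mathbb R^n\to\mathbb R$ and $\lambda\ge0$, CGD is the iteration
$$x_{k+1}=x_k-\alpha B_k\nabla f_k,\qquad B_k=I+2\lambda H_k. \tag{1}$$
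If $f$ is convex and $L$-smooth, then $I\preceq B_k\preceq cI$. The descent safeguard of [10] therefore never alters a step.

Replacing $(f,\alpha,\lambda,\mu)$ by $(f/L,\alpha L,\lambda L,\mu/L)$ leaves the iterates unchanged. We may thus take $L=1$ in proofs.

### 2.2 Moreau Envelopes

We use the following facts [8]. Let $\psi:\mathbb R^n\to\mathbb R$ be convex, and put $F(x)=\min_y\{\psi(y)+\frac12\|x-y\|^2\}$. Then $F$ is convex and $1$-smooth. Every $x$ can be written as $x=y+v$ with $v\in\partial\psi(y)$, and for any such pair
$$F(x)=\psi(y)+\tfrac12\|v\|^2,\qquad \nabla F(x)=v. \tag{2}$$

Two of our tools are standard. Passing between $F$ and $\psi$ underlies smooth convex interpolation [11]. Bounding the length of gradient curves is the usual way to exploit a Łojasiewicz inequality [3,7], and it is also the starting point of [4]. The additional step here is to determine how far convexity allows such a curve to turn.

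## 3 Worst-Case Analysis of CGD

The rate is governed by one function. For $q\in[0,1]$ and $\varphi\in[0,\pi]$, let
$$z=\frac{1-q}{1+q},\qquad \chi=\min\Big\{\frac\varphi2,\ \arctan\Big(z\cot\frac\varphi2\Big)\Big\},$$
with $\chi=0$ for $\varphi\in\{0,\pi\}$, and define
$$S(q,\varphi)=\chi\sin\varphi+(\cos\varphi-q)_+ . \tag{3}$$
The function $S$ is continuous and nonincreasing in $q$. Moreover, $S(q,0)=1-q$ and $S(q,\pi)=S(1,\varphi)=0$.

We first show that $S$ is a support function. Fix $q\in(0,1)$ and a unit vector $n_0$. Call a vector $Z$ *reachable* if $Z=p\int_q^1e(s)\,ds$, where $p\in[0,1]$, the function $e$ is measurable with $\|e(s)\|\le1$, and
$$\int_t^1\big(\langle n_0,e(s)\rangle-ps\big)\,ds\ge0\qquad\text{for all }t\in[q,1]. \tag{4}$$

Let $n_1$ be a unit vector at angle $\varphi<\pi$ from $n_0$. Put
$$\omega=\frac\varphi2-\chi,\qquad p_*=\cos\omega>0,\qquad \theta(s)=\min\{\varphi,\arccos(p_*s)\}.$$
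There are two cases.

- If $\cos\varphi\ge q$, then $\chi=\varphi/2$, $\omega=0$ and $p_*=1$.
- If $\cos\varphi<q$, then $\tan\chi\tan\frac\varphi2=z$, which is equivalent to $\cos(\varphi-\omega)=qp_*$.

In both cases, for $s\in[q,1]$,
$$\omega\le\theta(s)\le\varphi-\omega,\qquad \cos\theta(s)\ge p_*s,\qquad \cos(\varphi-\omega)\ge qp_* . \tag{5}$$
Let $e_*(s)$ be the unit vector obtained by turning $n_0$ towards $n_1$ through the angle $\theta(s)$. By (5), the vector $Z_*=p_*\int_q^1e_*(s)\,ds$ is reachable. A curve with tangent $e_*$ is an arc of a cycloid, joined in the first case to a straight segment.

**Lemma 1.** *If $Z$ is reachable and the unit vector $n_1$ makes an angle $\varphi\in[0,\pi]$ with $n_0$, then $\langle n_1,Z\rangle\le S(q,\varphi)$. If $\varphi<\pi$, equality holds for $Z=Z_*$.*

*Proof.* For $\varphi=0$, use $\|Z\|\le1-q$ and $Z_*=(1-q)n_0$. For $\varphi=\pi$, use (4) with $t=q$.

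Let $0<\varphi<\pi$. For $s\in[q,1)$ define
$$w(s)=\frac{\sin(\varphi-\theta(s))}{\sin\theta(s)},\qquad R(s)=\frac{\sin\varphi}{\sin\theta(s)},$$
so that $n_1+w(s)n_0=R(s)e_*(s)$.

On the set where $\theta(s)<\varphi$, substitute $p_*s=\cos\theta$. The angle $\theta$ then runs over $[\omega,\varphi-\omega]$, an interval of length $2\chi$. The remaining set has length $(\cos\varphi-q)_+$, and on it $w=0$, $R=1$ and $p_*=1$. Hence
$$p_*\int_q^1R\,ds=2\chi\sin\varphi+(\cos\varphi-q)_+,$$
$$p_*^2\int_q^1w(s)\,s\,ds=\int_\omega^{\varphi-\omega}\sin(\varphi-\theta)\cos\theta\,d\theta=\chi\sin\varphi .$$

The weight $w=\sin\varphi\cot\theta-\cos\varphi$ is nonnegative, integrable and nondecreasing in $s$. It is therefore a nonnegative mixture of indicators of intervals $[t,1]$, and (4) gives $\int_q^1w\,(\langle n_0,e\rangle-ps)\,ds\ge0$. With $\xi=p/p_*$, we obtain
$$\begin{aligned}
\langle n_1,Z\rangle&\le p\int_q^1\langle n_1+wn_0,e\rangle\,ds-p^2\int_q^1w(s)\,s\,ds\\
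&\le(2\xi-\xi^2)\,\chi\sin\varphi+\xi\,(\cos\varphi-q)_+\ \le\ S(q,\varphi).
\end{aligned}$$
The last step uses $2\xi-\xi^2\le1$, together with $\xi=p\le1$ when $\cos\varphi>q$.

For $p=p_*$ and $e=e_*$, every step is an equality, because $w\,(\cos\theta-p_*s)$ vanishes identically. ∎

### 3.1 Global Linear Convergence at the Exact Rate

**Definition 1.** For $0<\mu<L$, let $\mathcal F_{\mu,L}$ be the class of twice differentiable, convex, $L$-smooth functions $f:\mathbb R^n\to\mathbb R$, in any dimension, that are bounded below and satisfy the PL inequality [9]
$$\tfrac12\|\nabla f(x)\|^2\ge\mu\,(f(x)-f^*)\qquad\text{for all }x .$$

**Theorem 1.** *Let $\lambda\ge0$ and $0<\alpha<2/(cL)$, and let $\{x_k\}$ be generated by (1).*

1. *If $f$ is twice differentiable, convex, $L$-smooth and bounded below, then*
$$f_k-f_{k+1}\ge\alpha\Big(1-\frac{\alpha cL}{2}\Big)\|\nabla f_k\|^2,$$
*and $\nabla f_k\to0$. Convergence fails on a quadratic for every $\alpha\ge2/(cL)$.*

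2. *For $0<\mu<L$, the equation*
$$q=\alpha\lambda L^2+\max_{0\le\varphi\le\pi}\Big\{(\kappa-1)\,S(q,\varphi)+\big(1-\alpha L(1+\lambda L)\big)\cos\varphi\Big\} \tag{6}$$
*has a unique root $q\in(0,1)$. Every $f\in\mathcal F_{\mu,L}$ satisfies*
$$f_{k+1}-f^*\le q^2(f_k-f^*).$$

3. *This rate is exact. For every $N\ge1$,*
$$\sup\Big\{\frac{f_N-f^*}{f_0-f^*}\ :\ f\in\mathcal F_{\mu,L},\ f_0>f^*\Big\}=q^{2N},$$
*and the supremum is approached by $C^\infty$ functions on $\mathbb R^2$.*

When $L=1$, we abbreviate
$$K=\kappa-1,\qquad h=\alpha(1+\lambda),\qquad r=\alpha\lambda,$$
$$M(q,\varphi)=r+KS(q,\varphi)+(1-h)\cos\varphi .$$
Then $h-r=\alpha$ and $h+r=\alpha c$, and (6) reads $q=\max_\varphi M(q,\varphi)$.

*Proof of parts 1 and 2.* Since $B_k^2\preceq cB_k$ and $B_k\succeq I$, smoothness gives
$$f_k-f_{k+1}\ge\alpha\big\langle\nabla f_k,(B_k-\tfrac{\alpha L}2B_k^2)\nabla f_k\big\rangle\ge\alpha\big(1-\tfrac{\alpha cL}2\big)\|\nabla f_k\|^2 .$$
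Summing over $k$ shows that $\nabla f_k\to0$. On $f(x)=\frac L2\|x\|^2$ the iteration is $x_{k+1}=(1-\alpha cL)x_k$. This proves part 1.

*The root.* Take $L=1$. The function $\max_\varphi M(\cdot,\varphi)$ is continuous and nonincreasing. It is positive at $0$, as $\varphi=\pi/2$ shows. At $1$ it equals $\max\{1-\alpha,\alpha c-1\}<1$. Hence the root exists, is unique, and depends continuously on the parameters.

By this continuity, it suffices to prove the contraction when the Lipschitz constant of $\nabla f$ is strictly less than $L$. The general case follows by applying the result with $\tilde L>L$ and letting $\tilde L\downarrow L$. We therefore assume that $L=1$, that $\nabla f$ is a strict contraction, and that $f^*=0$.

Let $g=\nabla f_k$, which we may assume is nonzero. Put $G=\|g\|$, $n_0=g/G$ and $d=x_k-x_{k+1}$. The spectrum of $\alpha B_k$ lies in $[h-r,h+r]$, so
$$\|d-hg\|\le rG. \tag{7}$$

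*Removing the smoothness.* Define
$$\psi(y)=\max_v\big\{f(y+v)-\tfrac12\|v\|^2\big\}.$$
This is a supremum of convex functions of $y$, so it is convex. The objective is strongly concave in $v$. Its unique maximizer solves $v=\nabla f(y+v)$ and is Lipschitz in $y$. By Danskin's theorem, $\nabla\psi(y)=v$. The PL inequality for $f$ now gives
$$2\psi(y)=2f(y+v)-\|v\|^2\le K\|\nabla\psi(y)\|^2. \tag{8}$$

At $y_0=x_k-g$ we have $\nabla\psi(y_0)=g$ and $\psi_0:=\psi(y_0)=f_k-\frac12G^2$. This value is positive because the smoothness constant is below $1$. By (8), we can write $\psi_0=\frac12KG^2p^2$ with $p\in(0,1]$.

*Following a gradient curve.* Solve
$$y'(s)=2s\psi_0\,\frac{\nabla\psi(y(s))}{\|\nabla\psi(y(s))\|^2},\qquad y(1)=y_0,$$
for decreasing $s$. By (8), the right-hand side is locally Lipschitz on $\{\psi>0\}$. Along the solution, $\psi(y(s))=s^2\psi_0$, and (8) gives
$$\|y'(s)\|\le\sqrt{2K\psi_0}=KGp .$$
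The solution therefore exists on all of $[q,1]$.

Write $y'=KGp\,e$, so that $\|e\|\le1$. Convexity of $\psi$ gives $\langle g,y_0-y(t)\rangle\ge(1-t^2)\psi_0$. After division by $KG^2p$, this is exactly (4). Hence $y_0-y(q)=KGZ$ for a reachable vector $Z$.

*Conclusion.* We have $x_{k+1}-y(q)=g-d+KGZ$. For a unit vector $n_1$ at angle $\varphi$ from $n_0$, Lemma 1 and (7) give
$$\langle n_1,x_{k+1}-y(q)\rangle\le G\,M(q,\varphi)\le qG .$$
Thus $\|x_{k+1}-y(q)\|\le qG$. By the definition of $\psi$,
$$f_{k+1}\le\psi(y(q))+\tfrac12\|x_{k+1}-y(q)\|^2\le q^2\psi_0+\tfrac12q^2G^2=q^2f_k .\qquad∎$$

### 3.2 Worst-Case Functions

For part 3, we first build a function on which a fixed matrix, used in place of the Hessian, attains the rate at every step. We then make that matrix the true Hessian at the iterates.

**Lemma 2.** *Let $L=1$, let $q$ solve (6), and suppose that the maximum in (6) is attained at some $\varphi<\pi$. For every $N$ there exist a function $F:\mathbb R^2\to\mathbb R$, an orthogonal projector $P$, a matrix $D\succ0$ and points $x_0,\dots,x_N$ with the following properties.*

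*(a) $F$ is convex, $1$-smooth and $\mu$-PL. Also $F(x)\ge\frac\mu2\|x\|^2$, with equality near $0$.*

*(b) For $k\le N$, we have $\nabla F(x_k)=Dx_k$ and $F(x_k)=q^{2k}F(x_0)>0$.*

*(c) For $k<N$, we have $x_{k+1}=x_k-\alpha(I+2\lambda P)\nabla F(x_k)$ and*
$$\langle\nabla F(x_{k+1}),x_k-x_{k+1}\rangle=q^{2k+1}(h\cos\varphi-r).$$

*Proof.* Choose unit vectors $n_0,n_1\in\mathbb R^2$ at angle $\varphi$. Let $Q$ be the reflection in their bisector, and put $P=(I-Q)/2$ and $n_k=Q^kn_0$. Then $\alpha(I+2\lambda P)=hI-rQ$.

*The trajectory.* Let $V=(1-h)n_0+KZ_*$. By Lemma 1 and (6), $\langle n,V\rangle\le q-r$ for every unit vector $n$, with equality at $n=n_1$. Therefore
$$(1-h)n_0+KZ_*=(q-r)n_1. \tag{9}$$
Extend $e_*$ from $(q,1]$ to $(0,1]$ by the rule $e_*(qs)=Qe_*(s)$, and set
$$\Gamma(s)=Kp_*\int_0^se_*(t)\,dt,\qquad y_k=\Gamma(q^k),\qquad g_k=q^kn_k,\qquad x_k=y_k+g_k .$$
Since $\Gamma(qs)=qQ\Gamma(s)$, we have $x_k=(qQ)^kx_0$. By (9),
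$$x_0-x_1=KZ_*+n_0-qn_1=hn_0-rn_1 .$$
Applying $(qQ)^k$ gives
$$x_k-x_{k+1}=(hI-rQ)g_k. \tag{10}$$
It follows that $g_k=Dx_k$ with $D=(hI-rQ)^{-1}(I-qQ)$. The two factors commute and are positive definite, so $D\succ0$.

*Affine minorants.* Put $E_0=\frac12Kp_*^2$ and $\ell_k(y)=q^{2k}E_0+\langle g_k,y-y_k\rangle$. We claim that
$$\ell_k(\Gamma(s))\le s^2E_0\quad(0\le s\le1),\qquad \ell_k(0)<0. \tag{11}$$
The difference $s^2E_0-\ell_k(\Gamma(s))$ vanishes at $s=q^k$. Its derivative, almost everywhere, is
$$Kp_*\big(p_*s-q^k\langle n_k,e_*(s)\rangle\big).$$
By (5), every $e_*(s)$ makes an angle in $[\omega,\varphi-\omega]$ with each of $n_0$ and $n_1$. Hence $qp_*\le\langle n_k,e_*(s)\rangle\le p_*$. The derivative is thus nonnegative for $s>q^k$ and negative for $s<q^{k+1}$.

For $q^{k+1}<s<q^k$, we have $\langle n_k,e_*(s)\rangle=\cos\theta(s/q^k)\ge p_*s/q^k$, so the derivative is nonpositive there. This proves (11).

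*A convex PL function.* Call a pair $(\gamma,E)$, with $\gamma:[0,1]\to\mathbb R^2$ and $E\ge0$, *feasible* if for all $s,t\in[0,1]$ and all $k\le N$,
$$\gamma(0)=0,\qquad\|\gamma(s)-\gamma(t)\|^2\le2KE(s-t)^2,\qquad\ell_k(\gamma(s))\le s^2E .$$
Let $\psi(y)$ be the least $E$ among feasible pairs with $\gamma(1)=y$.

Since $\ell_k(0)<0$, the straight path from $0$ to $y$ is feasible for large $E$. The minimum is attained by the Arzelà–Ascoli theorem. The constraints are jointly convex in $(\gamma,E)$, so $\psi$ is a finite convex function. Clearly $\psi\ge\ell_k$ and $\psi(y)\ge\|y\|^2/(2K)$. The second bound is an equality near $0$, where all the $\ell_k$ are negative along the straight path.

If $(\gamma,E)$ is feasible, then so is $(t\mapsto\gamma(st),\,s^2E)$ for $s\in[0,1]$. Hence
$$\psi(\gamma(s))\le s^2E. \tag{12}$$
By (11), the pair $(\Gamma,E_0)$ is feasible. So $\psi(y_k)\le q^{2k}E_0=\ell_k(y_k)$. Together with $\psi\ge\ell_k$, this gives $\psi(y_k)=q^{2k}E_0$ and $g_k\in\partial\psi(y_k)$.

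Next, let $v\in\partial\psi(y)$, and let $(\gamma,E)$ be optimal for $y$. By (12),
$$(1-s^2)E\le\langle v,y-\gamma(s)\rangle\le\|v\|\sqrt{2KE}\,(1-s).$$
Dividing by $1-s$ and letting $s\to1$ gives $2\psi(y)\le K\|v\|^2$.

*The envelope.* Let $F$ be the Moreau envelope of $\psi$. By (2), $2F\le(K+1)\|\nabla F\|^2$, which is the PL inequality with constant $\mu$. The envelope of $\|y\|^2/(2K)$ is $\frac\mu2\|x\|^2$, which gives the rest of (a). Also by (2), $\nabla F(x_k)=g_k$ and $F(x_k)=q^{2k}(E_0+\frac12)$. With (10), this gives (b) and (c). ∎

**Lemma 3.** *Let $\mu<\mu'<L'<L$. Let $F:\mathbb R^2\to\mathbb R$ be convex, $L'$-smooth and $\mu'$-PL, with $F(x)\ge\frac{\mu'}2\|x\|^2$ and equality near $0$. Let $x_0,\dots,x_N$ be distinct nonzero points with $\nabla F(x_k)=Dx_k$ for some $D\succ0$. Let $0\prec\bar H\prec LI$.*

*Then there are strongly convex $C^\infty$ functions $f\in\mathcal F_{\mu,L}$ such that $\nabla f(x_k)=\nabla F(x_k)$ and $\nabla^2f(x_k)=\bar H$ for all $k$, and such that the values $f(x_k)-f^*$ are arbitrarily close to $F(x_k)$.*

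*Proof.* We make three modifications.

First, let $F_1=(1-\varepsilon)F+\frac\varepsilon2\langle x,Dx\rangle$. This function is strongly convex, is quadratic near $0$, and has the same gradients as $F$ at the $x_k$. We have $F(x)\ge\frac{\mu'}2\|x\|^2$, and hence $\|\nabla F(x)\|\ge\mu'\|x\|$ by the PL inequality. So the value and the gradient norm change by factors $1+O(\varepsilon)$, uniformly in $x$. For small $\varepsilon$, the PL constant of $F_1$ exceeds $\mu$ and its smoothness constant is below $L$.

Second, convolve $F_1$ with an even mollifier of radius $\delta$, and subtract the resulting value at $0$. This preserves the curvature bounds. For small $\delta$, it leaves $F_1$ unchanged on a fixed ball around $0$. It changes values and gradients by $O(\delta)$ uniformly.

Restore the gradients at the $x_k$ by adding $\sum_k\zeta(x-x_k)\langle v_k,x-x_k\rangle$, where $\|v_k\|=O(\delta)$. Here $\zeta$ is a fixed smooth cutoff equal to $1$ near $0$, chosen so that the translated supports are disjoint and avoid $0$. The added term is $O(\delta)$ in $C^2$.

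Call the result $F_2$. Outside a fixed ball around $0$, both $F_1$ and $\|\nabla F_1\|$ are bounded away from zero. So for small $\delta$, the PL constant of $F_2$ still exceeds $\mu$. Its Hessian eigenvalues lie in a compact subinterval of $(0,L)$.

Third, we use a logarithmic cutoff. Fix a smooth $\eta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For small $\tau>0$, let $\eta_\tau(u)=\eta\big(\tau\log(\|u\|/\tau)\big)$, with $\eta_\tau(0)=1$. This function is smooth, equals $1$ near $0$, and vanishes for $\|u\|\ge\tau$. It satisfies
$$\|\nabla\eta_\tau(u)\|=O(\tau/\|u\|),\qquad\|\nabla^2\eta_\tau(u)\|=O(\tau/\|u\|^2).$$
Define
$$f(x)=F_2(x)+\tfrac12\sum_k\eta_\tau(x-x_k)\,\big\langle x-x_k,\ (\bar H-\nabla^2F_2(x_k))(x-x_k)\big\rangle .$$
Then $f$ has the required gradients and Hessians at the $x_k$. Within distance $\tau$ of $x_k$,
$$\nabla^2f=(1-\eta_\tau)\nabla^2F_2(x_k)+\eta_\tau\bar H+O(\tau),$$
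and values and gradients change by $O(\tau)$. Elsewhere nothing changes. For small $\tau$, therefore, $f$ is strongly convex, $L$-smooth and $\mu$-PL, with $f^*=f(0)=0$. ∎

*Proof of Theorem 1, part 3.* Part 2 gives the upper bound. For the lower bound, choose $\mu<\mu'<L'<L$ and put $c'=1+2\lambda L'$. If $\lambda>0$, choose $\sigma\in(1,c/c')$. If $\lambda=0$, put $\sigma=1$. Let $q'$ be the root of (6) for the parameters $(\sigma\alpha,\lambda,\mu',L')$.

Suppose the maximum for these parameters is attained at $\varphi=\pi$. Then $q'=\sigma\alpha c'L'-1\le\alpha cL-1$, so the quadratic $\frac L2\|x\|^2$ has ratio at least $q'^{2N}$.

Otherwise, Lemma 2, rescaled to smoothness $L'$, gives a function $F$ and points with
$$x_{k+1}=x_k-\sigma\alpha(I+2\lambda L'P)\nabla F(x_k),\qquad F(x_k)=q'^{2k}F(x_0)>0 .$$
These points are distinct and nonzero. Define $\bar H$ by
$$I+2\lambda\bar H=\sigma(I+2\lambda L'P), \tag{13}$$
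taking $\bar H=\frac L2I$ if $\lambda=0$. The choice of $\sigma$ gives $0\prec\bar H\prec LI$. On the functions supplied by Lemma 3, CGD with step-size $\alpha$ visits exactly $x_0,\dots,x_N$.

In both cases the supremum is at least $q'^{2N}$. As $(\mu',L')\to(\mu,L)$, we have $\sigma\to1$ and $q'\to q$. ∎

### 3.3 Closed Forms and Explicit Bounds

**Corollary 1.** *The root $q$ of (6) satisfies*
$$\max\{1-\alpha\mu,\ \alpha cL-1\}\ \le\ q\ \le\ \max\Big\{\frac{2-\alpha\mu}{2+\alpha\mu},\ \alpha cL-1\Big\}.$$
*Moreover:*

*(a) $q=1-\alpha\mu$ if and only if $\alpha L(1+\lambda L)\le1$.*

*(b) $q=\alpha cL-1$ if and only if $\alpha L(1+\lambda L)-1\ge(\kappa-1)\dfrac{2-\alpha cL}{\alpha cL}$.*

*Proof.* Take $L=1$. The inequalities $q\ge M(q,0)$ and $q\ge M(q,\pi)$ are the two lower bounds.

A reachable vector satisfies $\|Z\|\le p(1-q)$. By (4), it also satisfies
$$\langle n_0,Z\rangle\ge\tfrac12p^2(1-q^2)\ge\|Z\|^2/(2z),$$
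which says that $\|Z-zn_0\|\le z$. Applying these bounds to $Z_*$ gives
$$S(q,\varphi)\le\min\{1-q,\ z(1+\cos\varphi)\}. \tag{14}$$
Hence $q\le\max\{\alpha c-1,\ 1-\alpha+2Kz\}$. If $q\le1-\alpha+2Kz$, then $1-q\le2z$ gives $\alpha\le2\kappa z$. This is equivalent to $q\le(2-\alpha\mu)/(2+\alpha\mu)$.

(a) We have $q=1-\alpha\mu$ exactly when $\varphi=0$ attains the maximum in (6). For $h\le1$ it does, by (14). For small $\varphi$,
$$S(q,\varphi)=\tfrac\varphi2\sin\varphi+\cos\varphi-q=1-q+O(\varphi^4).$$
So $M(q,\varphi)-M(q,0)=\frac12(h-1)\varphi^2+O(\varphi^4)$, and $\varphi=0$ is not a maximizer when $h>1$.

(b) Both sides of the equivalence force $\alpha c>1$. At the trial value $q=\alpha c-1$, we have $z=(2-\alpha c)/(\alpha c)$ and
$$M(q,\varphi)-q=KS(q,\varphi)-(h-1)(1+\cos\varphi).$$
This vanishes at $\varphi=\pi$, so the trial value solves (6) exactly when the expression is never positive. The ratio $S(q,\varphi)/(1+\cos\varphi)$ is at most $z$ by (14), and it tends to $z$ as $\varphi\to\pi$. The condition is therefore $Kz\le h-1$. ∎

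At the step-size $1/(c^2L)$ used in [10], part (a) shows that the exact factor is the square of the factor proved there.

*Remark 1.* Let $\lambda=0$, and let $t_\kappa\in(1,2)$ solve $t(t-1)=(\kappa-1)(2-t)$. By Corollary 1, the rate of GD on convex PL functions equals the strongly convex rate of [12] exactly when $\alpha L\in(0,1]\cup[t_\kappa,2)$. On $(1,t_\kappa)$ it is strictly slower. The equality on $(0,1]\cup[2-1/\kappa,2)$ is due to Cortild and Ketels [4].

### 3.4 The Finite-Difference Variant

The variant CGD-FD of [10] replaces $H_k\nabla f_k$ by
$$u=\frac{\nabla f(x_k+\rho\nabla f_k)-\nabla f_k}{\rho}.$$
For convex, $L$-smooth $f$, co-coercivity of the gradient gives $\|u-\frac L2\nabla f_k\|\le\frac L2\|\nabla f_k\|$. This yields (7), which is the only property of the step used in part 2 of Theorem 1. Each CGD-FD step therefore contracts the gap by at least the factor $q^2$, for every radius $\rho>0$. We do not claim that this bound is exact for a fixed radius.

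## 4 The Optimal Step-Size and Exact Line Search

Exact line search chooses $\alpha_k$ to minimize $f(x_k-\alpha B_k\nabla f_k)$ over $\alpha$. For GD on strongly convex functions, its worst case equals that of the best constant step-size [5,12]. The same holds here, although the rate is different.

**Theorem 2.** *Let $\lambda\ge0$ and $0<\mu<L$. Let $z$ be the unique root in $(0,1/c)$ of*
$$cz+(\kappa-1)\sqrt c\,(1+z)\arctan(\sqrt c\,z)=1, \tag{15}$$
*and put*
$$q_\star=\frac{1-z}{1+z},\qquad\alpha_\star=\frac1L\left(\frac{1+cz}{c(1+z)}+\frac{(\kappa-1)z}{1+cz^2}\right).$$

1. *The smallest worst-case rate of CGD on $\mathcal F_{\mu,L}$ over constant step-sizes is $q_\star^2$. It is attained at $\alpha_\star$.*
2. *With exact line search, the supremum of $(f_N-f^*)/(f_0-f^*)$ over $\mathcal F_{\mu,L}$ is $q_\star^{2N}$, for every $N\ge1$.*
3. *We have $\dfrac{c\kappa-1}{c\kappa+1}<q_\star<\dfrac{c\kappa}{c\kappa+2}$.*

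*Proof.* The left side of (15) increases from $0$ to a value above $1$ on $[0,1/c]$, so $z$ is well defined. Take $L=1$. Define $\varphi_\star\in(0,\pi/2]$ by
$$\cos\varphi_\star=\frac{\lambda}{1+\lambda}=\frac{c-1}{c+1}.$$
Then $\sin\varphi_\star=2\sqrt c/(c+1)$ and $\cot(\varphi_\star/2)=\sqrt c$. Also $h\cos\varphi_\star=r$ for every $\alpha$.

*Part 1.* Since $z<1/c$, we have $q_\star>\cos\varphi_\star$. So $\chi=\arctan(\sqrt c\,z)$ at $(q_\star,\varphi_\star)$. By (15), for every $\alpha$,
$$M(q_\star,\varphi_\star)=\frac{2\sqrt c\,K\chi+c-1}{c+1}=q_\star .$$
Thus $\max_\varphi M(q_\star,\varphi)\ge q_\star$, and the root of (6) is at least $q_\star$ for every stable step-size.

It remains to show that $\varphi_\star$ maximizes $M(q_\star,\cdot)$ when $\alpha=\alpha_\star$. Where $\cos\varphi<q_\star$, we have $d\chi/d\varphi=-\sin\chi\cos\chi/\sin\varphi$. On both branches of (3), differentiation then gives
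$$\partial_\varphi M(q_\star,\varphi)=\sin\varphi\,\big(h-1-KA(\varphi)\big),\qquad A(\varphi)=\frac{\sin\chi\cos\chi-\chi\cos\varphi}{\sin\varphi}.$$

The function $A$ is continuous on $(0,\pi)$, and we check that it is increasing. Where $\cos\varphi\ge q_\star$, we have $2A=1-\varphi\cot\varphi$, which is increasing. Where $\cos\varphi<q_\star$,
$$2A=z\,(\chi\cot\chi+\cos^2\chi)-\frac{\tan\chi\,(\chi-\sin\chi\cos\chi)}{z}.$$
This expression decreases in $\chi$, and $\chi$ decreases in $\varphi$.

Consequently, $\varphi_\star$ is the global maximizer when $h=1+KA(\varphi_\star)$. Since $h=\alpha(c+1)/2$, this condition reads
$$\alpha=\frac2{c+1}+\frac{Kz}{1+cz^2}-\frac{c-1}{c+1}\cdot\frac{K\chi}{\sqrt c}.$$
By (15), $K\chi/\sqrt c=(1-cz)/(c(1+z))$. Substituting this gives $\alpha=\alpha_\star$. This step-size is stable, because $\alpha_\star c-1=M(q_\star,\pi)\le q_\star<1$.

*Part 2.* An exact line search step is at least as good as a step of size $\alpha_\star$. This gives the upper bound.

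For the lower bound, choose $\mu',L',\sigma$ as in the proof of Theorem 1, part 3. Apply Lemma 2 with the optimal step-size, the angle $\varphi_\star'$ and the root $q_\star'$ that belong to $(\lambda,\mu',L')$. For these parameters $h\cos\varphi_\star'=r$, so Lemma 2(c) gives
$$\langle\nabla F(x_{k+1}),x_k-x_{k+1}\rangle=0 .$$
Now apply Lemma 3 with $\bar H$ from (13). For the resulting strongly convex function, $x_{k+1}$ lies on the CGD ray from $x_k$ and is the unique minimizer on that ray. The supremum is therefore at least $(q_\star')^{2N}$. Letting $(\mu',L')\to(\mu,L)$ proves part 2.

*Part 3.* For $t=\sqrt c\,z$ we have $t/(1+t^2)\le\arctan t\le t$ and $t^2<z$. So (15) gives
$$c\kappa z<1\le c\kappa z(1+z).$$
Hence $1/(c\kappa+1)<z<1/(c\kappa)$, which is the claim. ∎

*Remark 2.* As $c\kappa\to\infty$, the worst-case number of optimally tuned iterations needed to reduce the gap by a factor $\varepsilon\le\frac12$ is $(\frac14+o(1))\,c\kappa\log(1/\varepsilon)$. The guarantee of [10] requires about $c^2\kappa\log(1/\varepsilon)$ iterations, which is $4(1+2\lambda L)$ times as many.

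## 5 Conclusions and Future Work

We determined the worst-case rate of CGD on smooth convex PL functions for every stable constant step-size and for exact line search. The upper bound and the matching functions come from the same geometric problem: how far a gradient curve can turn while respecting a supporting hyperplane at its starting point.

Two questions remain. Our worst-case functions have Hessians that vary quickly near the iterates, so a bound on the third derivative may improve the rate when $\lambda>0$. Similarly, CGD-FD with a fixed radius averages the Hessian along a segment, and its exact rate may be better than the bound in Section 3.4.
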